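# Online clustering of time series with inexact clusters and stalled sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online clustering of a growing collection of stationary ergodic time series with arbitrary mutual dependence. Khaleghi, Ryabko, Mary and Preux proved that the problem can be solved consistently if the number of clusters is known, the members of each cluster have exactly the same distribution, and every sequence grows forever. They asked whether the last two assumptions can be relaxed. We relax both at once, under conditions that are necessary and sufficient. Clusters may contain infinitely many distributions, and may drift, provided that the variation allowed before the last cluster appears tends to zero with the index at which it appears. The decay can be arbitrarily slow, but no constant ratio of separation to diameter is enough. Sequences may stop growing and contain arbitrary data exactly when the arrival times reveal, in the limit and relative to any two growing sequences, which ones have stopped. For clusters that outnumber the stalled sequences, we give consistent algorithms that need no assumption on the arrival times.

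**Keywords:** Clustering, Time Series, Ergodicity, Online Learning, Strict Separation

## 1. Introduction

A long sample from a stationary ergodic process determines its distribution to any accuracy, although one never knows how long is long enough. This makes it possible to cluster time series without a model. When new series keep arriving, some of the samples are always misleading, and an algorithm must keep them from spoiling the rest.

The online theorem of Khaleghi et al. (2016, Theorem 12) achieves this for a known number $\kappa$ of clusters. It requires that the series in a cluster be identically distributed and that all lengths tend to infinity. Yet similar sources are rarely identical, and recordings end. The discussion section of that paper poses both relaxations as open problems. The first is to replace equality of distributions by strict separation. The second is to allow unrepresentative sequences that stop growing. We settle both.

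### 1.1 Problem setup

Sequences $1,2,\dots$ are revealed gradually according to a *schedule*. A sequence is *live* if its length tends to infinity, and *stalled* otherwise. Each live sequence has its own stationary ergodic distribution. The stalled sequences, and the dependence between all sequences, are arbitrary. The live sequences form $\kappa$ target clusters. An algorithm is consistent if it eventually clusters every finite set of live sequences correctly.

### 1.2 Results

The *link* of a live sequence is the distance from its distribution to the nearest earlier one in its cluster. We require only that links be shorter than the distances between clusters. Let $m$ be the unknown index at which the last cluster first appears. A *tolerance* $b=(b_1,b_2,\dots)$ bounds the links preceding that index by $b_m$.

Our main result (Theorems 11 and 12) is that consistent clustering is possible **if and only if $b_m\to0$ and the class of schedules is monitorable**. The latter means that, given two live sequences, one can decide in the limit from the schedule whether a third is live. The theorem of Khaleghi et al. is the sufficiency statement for zero links and no stalled sequences. Sufficiency holds almost surely under arbitrary dependence. Necessity holds already for consistency in probability with independent binary sequences.

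In particular, both open questions have negative answers in their unrestricted forms. Strict separation does not suffice, however large the ratio of separation to diameter (Proposition 14). A single sequence that may either pause arbitrarily or stop also makes the problem unsolvable (Corollary 16).

Both obstructions involve small clusters. Theorem 18 handles arbitrary schedules when the cluster sizes exceed a known bound on the number of stalled sequences. For independent sequences, under density and tightness conditions, it also dispenses with the tolerance.

### 1.3 Methodology and algorithms

The algorithm of Khaleghi et al. averages the clusterings of all initial batches. Batches that miss a cluster receive vanishing weight because distances within clusters are zero. For inexact clusters these weights need not vanish, so we instead select one batch by a decreasing threshold.

With stalled sequences, we first decide separately for each pair whether it belongs together. A combinatorial lemma then turns any eventually correct pairwise decisions into an eventually correct partition, without knowing which sequences are live. The lower bounds apply Baire's theorem jointly to distributions and schedules.

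### 1.4 Related Work

The framework is due to Ryabko (2010a) in the offline case and to Khaleghi et al. (2012, 2016) in the online case. Later work adapts it to covariance structures (Peng et al., 2018) and to piecewise stationary processes (Khaleghi and Ryabko, 2019), still defining clusters by an exact equivalence.

Inexact clusters have been treated for a fixed finite set of sequences. Ryabko and Mary (2012) assume strict separation. Singh et al. (2024) analyse single linkage for i.i.d. sequences under a connectivity condition, of which our link condition is an ordered version. Strict separation, and the use of large clusters to withstand outliers, go back to Balcan et al. (2008). Ackerman and Dasgupta (2014) recover strictly separated ("perfect") clusterings incrementally from exact distances. Proposition 14 shows that consistently estimated distances do not suffice.

Ryabko (2010b) proved that equality of two ergodic distributions cannot be tested. Our lower bounds share with his work (see also Ryabko, 2019) the idea that an ergodic process can imitate a mixture. The connection between decisions in the limit and $F_\sigma$ sets is classical (Dembo and Peres, 1994). We apply it to schedules rather than to distributions. We know of no earlier solution to either of the two online questions.

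### 1.5 Organization

Section 2 collects notation and quoted results, and Section 3 defines the protocol. Section 4 contains the algorithms and proofs. Section 5 concerns computation, and Section 6 lists remaining questions.

## 2. Preliminaries

Write $[M]=\{1,\dots,M\}$ and $w_u=1/(u(u+1))$. Let $B^{u,v}$ be the partition of $\mathbb R^u$ into half-open dyadic cubes of side $2^{-v}$.

**Definition 1 (Distributional distance)** *For process distributions $\rho,\rho'$ put*
$$d(\rho,\rho')=\sum_{u,v\ge1}w_uw_v\sum_{B\in B^{u,v}}|\rho(B)-\rho'(B)|.$$
*The empirical distances $\hat d(\mathbf x,\rho)$ and $\hat d(\mathbf x,\mathbf y)$ replace the probability of $B$ by its frequency among the length-$u$ windows of the sample. The frequency is zero if there is no such window.*

The function $d$ is a metric, and
$$|\hat d(\mathbf x,\mathbf y)-d(\rho,\rho')|\le \hat d(\mathbf x,\rho)+\hat d(\mathbf y,\rho').\tag{1}$$

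**Lemma 2 (Ryabko and Ryabko, 2010; Khaleghi et al., 2016)** *If $X_1,X_2,\dots$ has a stationary ergodic distribution $\rho$, then $\hat d(X_{1..n},\rho)\to0$ almost surely.*

Let $\mathcal P$ be the set of stationary distributions on $\{0,1\}^{\mathbb N}$. On $\mathcal P$, the distance $d$ metrizes convergence of cylinder probabilities. The space is compact and convex, its balls are convex, and it has no isolated points.

**Lemma 3 (Parthasarathy, 1961)** *The ergodic distributions form a dense $G_\delta$ subset of $\mathcal P$.*

We say that $\mathcal A$ is *$F_\sigma$-separated* from $\mathcal B$ if some countable union of closed sets contains $\mathcal A$ and misses $\mathcal B$. Recall that every Borel subset of a Polish space is analytic.

**Lemma 4 (Kechris, Louveau and Woodin; see Kechris, 1995, Theorem 21.22)** *Let $\mathcal A,\mathcal B$ be disjoint subsets of a Polish space, with $\mathcal A$ analytic. If $\mathcal A$ is not $F_\sigma$-separated from $\mathcal B$, then there is a Cantor set $\mathcal C\subseteq\mathcal A\cup\mathcal B$ such that $\mathcal C\cap\mathcal B$ is countable and dense in $\mathcal C$.*

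## 3. Clustering protocol

The number of clusters $\kappa\ge2$ is known. The data form an infinite random matrix $(X^i_n)_{i,n\ge1}$, whose rows are the sequences.

A *schedule* $s$ specifies lengths $n_i(t)\in\{0,1,\dots\}$ that are non-decreasing in $t$, with finitely many non-zero lengths at each time. Let $N(t)$ be the largest index of a non-empty row, and let
$$L=L(s)=\{i:n_i(t)\to\infty\}$$
be the set of live rows. Write $s|t$ for the history of lengths up to time $t$. Schedules form a Polish space whose basic open sets are obtained by fixing a history.

At time $t$, an algorithm outputs a partition of $[N(t)]$ as a measurable function of $s|t$ and the samples $X^i_{1..n_i(t)}$. We write $\hat d_t(i,j)$ for the empirical distance between samples $i$ and $j$ at that time.

**Definition 5 (Instances and consistency)** *An instance consists of a schedule, a distribution of the matrix under which each live row $i$ has a stationary ergodic marginal $\rho_i$, and a target partition $\mathcal G$ of $L$ into $\kappa$ non-empty clusters. An algorithm is strongly consistent on the instance if, almost surely, for every $N$ its output agrees with $\mathcal G$ on $L\cap[N]$ for all large $t$. It is weakly consistent if, for every $N$, the probability of this agreement tends to one.*

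Write $i\sim j$ if $i$ and $j$ lie in the same target cluster, and put
$$\Delta=\sup_{i\sim j}d(\rho_i,\rho_j),\qquad \delta=\inf_{i\not\sim j}d(\rho_i,\rho_j),\qquad m=\max_{G\in\mathcal G}\min G.$$
If a live row $i$ is not the first in its cluster, its *parent* $\pi(i)$ is an index $j<i$ with $j\sim i$ that minimizes $d(\rho_i,\rho_j)$. Its *link* $\lambda_i$ is this minimum. For the first row of a cluster, $\lambda_i=0$.

**Definition 6 (Separation)** *An instance is*

- *strictly separated if every within-cluster distance, including zero, is smaller than every between-cluster distance;*
- *exact if it is strictly separated and $\Delta=0$;*
- *linked if every link is smaller than every between-cluster distance;*
- *$b$-admissible, for a non-negative sequence $b$, if it is linked and $\lambda_i\le b_m$ for all live $i<m$.*

Strictly separated instances are linked, and exact instances are $b$-admissible for every $b$. A linked instance can have $\Delta$ much larger than $\delta$, since a cluster can drift in small steps. We use the global form of strict separation because the pointwise form does not determine the target from $\kappa$ (Ackerman and Dasgupta, 2014).

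Every linked instance has $\delta>0$. Indeed, any positive link is a lower bound on $\delta$. If all links vanish, then there are only $\kappa$ distributions, and they are distinct.

By Lemma 2 and (1), the following event has probability one, whatever the dependence between rows:
$$\hat d_t(i,j)\to d(\rho_i,\rho_j)\quad\text{for all } i,j\in L.\tag{2}$$

**Definition 7 (Monitorable class)** *A class $\mathcal S$ of schedules is monitorable if there are $\{0,1\}$-valued functions $\varphi_{ijl}$ on histories, one for each triple of distinct indices, such that whenever $s\in\mathcal S$ and $i,j\in L(s)$,*
$$\varphi_{ijl}(s|t)=\mathbb I\{l\in L(s)\}\quad\text{for all large }t.$$

**Remark 8** The class of all schedules without stalled rows is monitorable, with $\varphi\equiv1$. For another example, fix a function $g\to\infty$, however slow. Take all schedules in which any three live rows eventually satisfy
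$$n_l(t)\ge g(\min\{n_i(t),n_j(t)\}).$$
The indicator of this inequality is a monitor. This class allows infinitely many stalled rows and imposes no rate of growth in $t$.

## 4. Main Theoretical Results

Sections 4.1 and 4.2 construct the algorithm, and Section 4.3 proves that its assumptions are necessary. Section 4.4 treats large clusters. Whenever $b_k\to0$, we use the thresholds
$$\theta_M=\frac1M+\sup_{k>M}b_k,$$
which also tend to zero.

### 4.1 Inexact clusters

The *spacing* of a partition of a finite set is the smallest distance between points in different classes. Let $\hat\gamma_t(A)$ be the largest $\hat d_t$-spacing of a partition of $A$ into $\kappa$ non-empty classes, with $\hat\gamma_t(A)=0$ if $|A|<\kappa$. For $A\subseteq L$, define $\gamma(A)$ in the same way using $d$. On the event (2), $\hat\gamma_t(A)\to\gamma(A)$ for every finite $A\subseteq L$.

Algorithm 1 finds the first batch whose spacing is too large to come from a link preceding the last cluster.

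**Algorithm 1** (input: a finite set $A$ of rows at time $t$)

1. If $|A|<\kappa$, return singletons.
2. Let $M_t$ be the least $M\le\max A$ with $\hat\gamma_t(A\cap[M])>\theta_M$. If there is none, let $M_t=\max A$.
3. Partition $A\cap[M_t]$ into $\kappa$ classes with maximal spacing.
4. In increasing order, add each remaining $i\in A$ to the class of its nearest neighbour in $A\cap[i-1]$.

Ties, here and below, are broken by a fixed rule.

**Theorem 9** *Let $b_k\to0$, and consider a $b$-admissible instance on the event (2). Let $A_t$ be finite sets such that, for every $M$, we have $A_t\cap[M]=L\cap[M]$ for all large $t$. Then, for every $N$, Algorithm 1 applied to $A_t$ agrees with $\mathcal G$ on $L\cap[N]$ for all large $t$.*

**Proof** Following parents leads from any live row to the first row of its cluster. Hence a partition of $L\cap[M]$ that splits a target cluster separates some row from its parent.

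If $M<m$, then $L\cap[M]$ meets fewer than $\kappa$ clusters, so every partition of it into $\kappa$ classes splits one. Therefore
$$\gamma(L\cap[M])\le b_m<\theta_M\qquad(M<m).$$
Choose $M^*\ge m$ with $\theta_{M^*}<\delta$. The target partition shows that $\gamma(L\cap[M^*])\ge\delta>\theta_{M^*}$. These finitely many strict inequalities eventually hold for $\hat\gamma_t$ too. Since also $m\in A_t$ eventually, we have $m\le M_t\le M^*$ for all large $t$.

Put $K=\max\{N,M^*\}$. For large $t$ we have $A_t\cap[K]=L\cap[K]$, and on this set every $\hat d_t(i,\pi(i))$ is smaller than every empirical between-cluster distance. The target has $\kappa$ classes on $L\cap[M_t]$. Any other partition into $\kappa$ classes splits a cluster, and so has smaller spacing. Step 3 therefore returns the target.

Finally, every live $i$ with $M_t<i\le K$ has a parent, because $i>m$. Its nearest predecessor thus belongs to its own cluster. By induction, Step 4 is correct up to $K$. ■

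### 4.2 Stalled sequences

A monitor estimates $L$ only relative to a pair of rows, and is reliable only if that pair is live. We thus obtain a separate verdict for each pair. These verdicts need not be transitive. Giving priority to small indices would favour stalled rows, while giving priority to long samples would favour late rows whose frequencies have not settled.

We use both orders together. A *box* at time $t$ is a set
$$Q_t(M,n)=\{i\le M:n_i(t)\ge n\},\qquad M,n\ge1.$$
If $n$ exceeds the final lengths of all stalled rows in $[M]$, then
$$Q_t(M,n)=L\cap[M]\quad\text{for all large }t.\tag{3}$$

Let $R_t$ be a reflexive symmetric relation on $[N(t)]$. Call a set *coherent* if the restriction of $R_t$ to it is an equivalence relation with at most $\kappa$ classes. The empty set is coherent, as is any subset of a coherent set. Algorithm 2 produces one partition that respects all coherent boxes.

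**Algorithm 2** (input: $R_t$ and the current lengths)

For $M=1,\dots,N(t)$:

1. Let $\ell_M$ be the least $n\ge1$ for which $Q_t(M,n)$ is coherent, and put $D_M=Q_t(M,\ell_M)$.
2. If $M\notin D_M$, give $M$ the label $1$.
3. Otherwise, copy the label of an element of $D_M\setminus\{M\}$ related to $M$. If there is none, use the least positive label absent from $D_M\setminus\{M\}$.

Return the partition defined by the labels.

**Lemma 10** *Algorithm 2 uses at most $\kappa$ labels. Suppose that for every pair $i,j\in L$ and all large $t$, we have $iR_tj$ if and only if $i\sim j$. Then, for every $N$, the output agrees with $\mathcal G$ on $L\cap[N]$ for all large $t$. This holds for every schedule.*

**Proof** Fix $t$ and put $D_0=\varnothing$. For $M\geq2$, the set $Q_t(M-1,\ell_M)$ is contained in $D_M$, so it is coherent. Hence $\ell_{M-1}\le\ell_M$, and
$$D_M\setminus\{M\}\subseteq D_{M-1}.$$

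We claim that two elements of $D_M$ have equal labels exactly when they are related. By induction and the inclusion above, this holds on $D_M\setminus\{M\}$. Since $D_M$ is coherent, Step 3 preserves it when $M\in D_M$. If that step needs a new label, then $D_M\setminus\{M\}$ has at most $\kappa-1$ classes, so the label is at most $\kappa$.

Now fix $N$ with $L\cap[N]\ne\varnothing$. Let $M=\max(L\cap[N])$, and take $n$ as in (3). For large $t$, the box $Q_t(M,n)$ equals $L\cap[N]$, and $R_t$ coincides with $\sim$ on it. It is then coherent, so it lies in $D_M$. The claim finishes the proof. ■

**Algorithm 3** (online clustering)

At each time $t$:

1. For every $i<j\le N(t)$, run Algorithm 1 on
$$A^{ij}_t=\{i,j\}\cup\{l\in[N(t)]\setminus\{i,j\}:\varphi_{ijl}(s|t)=1\}.$$
Let $R_t$ relate $i$ and $j$ if this run puts them together.
2. Output the result of Algorithm 2 on $R_t$.

**Theorem 11** *If $b_k\to0$ and $\mathcal S$ is monitorable, then Algorithm 3 is strongly consistent on every $b$-admissible instance with schedule in $\mathcal S$.*

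**Proof** Work on the event (2). For live $i<j$, the sets $A_t^{ij}$ satisfy the hypothesis of Theorem 9 by Definition 7. The verdict on $(i,j)$ is therefore eventually correct, and Lemma 10 applies. ■

Taking $b\equiv0$ and $\varphi\equiv1$ recovers the online theorem of Khaleghi et al. (2016).

### 4.3 Necessity of the conditions

Call an instance *elementary* if it is strictly separated and its rows are independent, binary, and have at most $\kappa+1$ distinct distributions among the live rows.

**Theorem 12** *Let $b$ be a non-negative sequence. Let $\mathcal S$ be an analytic class of schedules, each with more than $\kappa$ live rows, and at least one with no stalled rows. The following are equivalent.*

1. *Some algorithm is strongly consistent on all $b$-admissible instances with schedule in $\mathcal S$.*
2. *Some algorithm is weakly consistent on all elementary instances with $\Delta\le b_m$ and schedule in $\mathcal S$.*
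3. *$b_k\to0$ and $\mathcal S$ is monitorable.*

Theorem 11 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Propositions 14 and 15 below give $2\Rightarrow3$.

The idea is to feed the algorithm independent rows drawn from a finite mixture of ergodic distributions. Conditionally on the components chosen, this is a legitimate instance, so consistency forces a particular answer. The next lemma transfers that answer to an ergodic distribution for which it is wrong.

**Lemma 13** *Let $Y$ be a non-empty Polish space, and let $e_t:Y\to[0,1]$ be continuous. If $\limsup_te_t\ge c$ on a dense set, then the same holds on a comeager set.*

**Proof** The set in question equals $\bigcap_k\bigcup_{t\ge k}\{e_t>c-1/k\}$, so it is a dense $G_\delta$. ■

**Proposition 14** *Suppose that $b_k\not\to0$. Fix $\varepsilon\in(0,1)$ and a schedule without stalled rows. If an algorithm is weakly consistent on all elementary instances with this schedule and*
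$$0<\Delta\le\min\{b_m,\varepsilon\delta\},$$
*then, on some exact elementary instance with this schedule, its probability of error on a fixed pair of rows has upper limit one.*

**Proof** Choose $c>0$ such that $I=\{k\ge\kappa:b_k\ge c\}$ is infinite. Put $a=\kappa-1$ and $j=\min I$. Take distinct ergodic $\sigma_1,\dots,\sigma_\kappa\in\mathcal P$, with minimal pairwise distance $h$. Define the non-empty open set
$$U=\{\rho\in\mathcal P:0<d(\rho,\sigma_a)<\min\{c,\varepsilon h/2\}\}.$$

For $\rho\in U$, generate independent rows as follows. Row $i\le\kappa-2$ has distribution $\sigma_i$, the rows in $I$ have distribution $\rho$, and all others, including row $a$, have distribution $\sigma_a$. Let $e_t(\rho)$ be the probability that the algorithm joins $a$ and $j$ at time $t$. It is a polynomial in finitely many cylinder probabilities of $\rho$, hence continuous.

Consider $\rho=(1-p)\rho'+p\sigma_\kappa\in U$, where $\rho'\in U$ is ergodic and $0<p<1$. The rows in $I$ can be generated by marking each independently with probability $p$, and then using $\sigma_\kappa$ for marked rows and $\rho'$ for unmarked ones. With probability $1-p$, row $j$ is unmarked and some other row is marked.

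Given such marks, take as clusters the singletons $\{1\},\dots,\{\kappa-2\}$, the marked rows, and the remaining rows. Then $m$ is the first marked index, so $b_m\ge c$. Moreover, $\Delta=d(\rho',\sigma_a)$ and $\delta\ge h/2$. This instance is covered by the hypothesis, and in it $a\sim j$. Fatou's lemma over the marks gives
$$\liminf_te_t(\rho)\ge1-p.$$

For each $r\ge1$, such mixtures with $p<1/r$ are dense in $U$, by Lemma 3. Applying Lemma 13 for every $r$ shows that $\limsup_te_t=1$ on a comeager subset of $U$. By Lemma 3, this subset contains an ergodic $\rho$.

For this $\rho$, the rows have exactly $\kappa$ distributions, namely $\sigma_1,\dots,\sigma_{\kappa-1},\rho$. They form an exact instance with $a\not\sim j$, and $e_t(\rho)$ is the probability of error on this pair. ■

Since $d\le2$, the choice $b\equiv2$ shows that no algorithm is weakly consistent on all strictly separated instances with $\Delta\le\varepsilon\delta$, for any fixed $\varepsilon>0$.

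**Proposition 15** *Let $\mathcal S$ be an analytic class of schedules, each with more than $\kappa$ live rows. If some algorithm is weakly consistent on all exact elementary instances with schedule in $\mathcal S$, then $\mathcal S$ is monitorable.*

**Proof** Fix distinct $i,j,l$, and put
$$\mathcal A=\{s\in\mathcal S:i,j,l\in L(s)\},\qquad\mathcal B=\{s\in\mathcal S:i,j\in L(s),\ l\notin L(s)\}.$$

*Step 1: an $F_\sigma$ separation gives a monitor.* Suppose that closed sets $F_1,F_2,\dots$ cover $\mathcal A$ and miss $\mathcal B$. The closed sets $H_k=\{s:\sup_tn_l(t)\le k\}$ cover $\mathcal B$ and miss $\mathcal A$. Given a history, find the first set in the list $F_1,H_1,F_2,H_2,\dots$ that contains a schedule extending it. Let $\varphi_{ijl}=1$ exactly when this set is one of the $F_k$.

For $s\in\mathcal A\cup\mathcal B$, only finitely many sets precede the first one containing $s$. They are closed, so eventually none of them contains an extension of $s|t$. Thus $\varphi_{ijl}(s|t)$ is eventually correct.

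*Step 2: otherwise there is a Cantor set of schedules.* Suppose, for a contradiction, that $\mathcal A$ is not $F_\sigma$-separated from $\mathcal B$. For each set $J$ of $\kappa-1$ indices with $l\in J$ and $i,j\notin J$, let
$$\mathcal A_J=\{s\in\mathcal A:J\subseteq L(s)\}.$$
These countably many analytic sets cover $\mathcal A$, because $|L(s)|>\kappa$. Some $\mathcal A_J$ is therefore not $F_\sigma$-separated from $\mathcal B$. Lemma 4 gives a Cantor set $\mathcal C\subseteq\mathcal A_J\cup\mathcal B$ in which $\mathcal C\cap\mathcal B$ is countable and dense. In particular, $\mathcal C\cap\mathcal A_J$ is comeager in $\mathcal C$.

*Step 3: the algorithm fails on this set.* Give the rows of $J$ distinct ergodic distributions $\sigma_1,\dots,\sigma_{\kappa-1}\in\mathcal P$. Give all other rows a common distribution $\rho\in U:=\mathcal P\setminus\{\sigma_1,\dots,\sigma_{\kappa-1}\}$, and make the rows independent. Let $e_t(s,\rho)$ be the probability that the algorithm separates $i$ and $j$ at time $t$. It depends on $s$ only through $s|t$, so it is continuous on $\mathcal C\times U$.

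Take $s\in\mathcal C\cap\mathcal B$, and let $q=|J\setminus L(s)|$, so that $1\le q\le\kappa-1$. Since $|L(s)|>\kappa$, we can choose $q+1$ live rows outside $J$, including $i$ and $j$. Let $\rho\in U$ be a uniform mixture of $q+1$ distinct ergodic members of $U$. Such mixtures are dense in $U$, because every ball is convex and contains infinitely many ergodic distributions.

The chosen rows receive pairwise different components with probability
$$\frac{(q+1)!}{(q+1)^{q+1}}\ge c_\kappa:=\frac{\kappa!}{\kappa^\kappa}.$$
Given any assignment of components with this property, the live rows have exactly $(\kappa-1-q)+(q+1)=\kappa$ distributions. They form an exact elementary instance with $i\not\sim j$. Consistency and Fatou's lemma give $\liminf_te_t(s,\rho)\ge c_\kappa$.

This bound holds on a dense subset of $\mathcal C\times U$. By Lemmas 13 and 3 and Step 2, there are $s\in\mathcal A_J$ and an ergodic $\rho\in U$ with $\limsup_te_t(s,\rho)\ge c_\kappa$. But this pair defines an exact elementary instance with $i\sim j$, contradicting consistency. ■

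This completes the proof of Theorem 12.

When the rows grow separately, the criterion has a concrete form. Let $\Phi$ be the Cantor space of functions $f:\mathbb Z\to\{0,1,\dots\}$ that vanish for $t\le0$ and have increments in $\{0,1\}$. Let $\mathcal F\subseteq\Phi$ be a non-empty Borel family of unbounded functions. Let $\mathcal S_{\mathcal F}$ consist of the schedules $n_i(t)=f_i(t-i)$ in which each $f_i\in\Phi$ is either bounded or in $\mathcal F$, and more than $\kappa$ are in $\mathcal F$.

**Corollary 16** *Consistent clustering, weak or strong, of all $b$-admissible instances with schedule in $\mathcal S_{\mathcal F}$ is possible if and only if $b_k\to0$ and there is a function $g\to\infty$ such that every $f\in\mathcal F$ satisfies $f(t)\ge g(t)$ for all large $t$.*

**Proof** Theorem 12 applies, so we need only characterize monitorability. Given $g$, the indicator of $n_l(t)\ge g(t-l)$ is a monitor.

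Conversely, suppose a monitor exists. Fix $f_i\in\mathcal F$ for all $i\ne3$. Let $\Phi_T$ be the set of choices of $f_3\in\Phi$ for which $\varphi_{123}(s|t)=1$ at all $t\ge T$. These compact sets increase with $T$, cover $\mathcal F$, and contain no bounded function. By compactness, there are $t_1<t_2<\cdots$ such that $f(t_T)\ge T$ for all $f\in\Phi_T$. Put $g(t)=T$ for $t_T\le t<t_{T+1}$. Then every $f\in\Phi_T$ satisfies $f\ge g$ from time $t_T$ on. ■

The family of all unbounded functions in $\Phi$ has no such $g$. The proof varies only row 3, so one row that may pause arbitrarily or stop already prevents consistency.

### 4.4 Large clusters

We now allow arbitrary schedules and use instead a known bound $z(M)$ on the number of stalled rows in $[M]$.

**Definition 17 (Witness)** *A witness for $(i,j)$ at time $t$ consists of $M,n\in[t]$ and a partition of $Q=Q_t(M,n)$ into $\kappa$ classes such that:*

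- *$i,j\in Q$ and $|[M]\setminus Q|\le z(M)$;*
- *every class has more than $z(M)$ elements;*
- *the partition is strictly separated with respect to $\hat d_t$.*

Rule A selects, among witnesses with spacing greater than $\theta_M$, one with the smallest $M$. Rule B selects a witness maximizing $\min\{M,n\}$. Under either rule, $R_t$ relates distinct $i$ and $j$ if a witness is selected and it puts them together. The output is then computed by Algorithm 2.

**Theorem 18**

*(a) Let $b_k\to0$. Rule A is strongly consistent on every strictly separated instance with the following properties:*

- *$|[M]\setminus L|\le z(M)$ for all $M$;*
- *for some $m'$ with $\Delta\le b_{m'}$, every cluster has more than $z(M)$ members in $[M]$ for all $M\ge m'$.*

*(b) Let $z(M)=\beta M$ with $\beta>0$. Rule B is strongly consistent on every instance with the following properties:*

- *$\Delta<\delta$, and the live rows are independent;*
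- *the stalled rows have upper density less than $\beta$, and every cluster has lower density greater than $\beta$;*
- *for every $\varepsilon>0$,*
$$\lim_{n\to\infty}\limsup_{M\to\infty}\frac1M\sum_{l\in L\cap[M]}P\Big(\sup_{k\ge n}\hat d(X^l_{1..k},\rho_l)>\varepsilon\Big)=0.\tag{4}$$

Part (a) allows arbitrary dependence. For example, it covers all exact instances with at most $z$ stalled rows and more than $z$ rows in each cluster.

Condition (4) involves no known rate. By Lemma 2, it holds if there are finitely many distributions. By the strong law and dominated convergence, it also holds almost surely if the distributions in each cluster are drawn i.i.d. from an arbitrary prior on ergodic distributions.

**Lemma 19** *Consider a witness for $(i,j)$ with box $Q=Q_t(M,n)$. Let $W\subseteq L\cap[M]$ contain $i$, $j$ and more than $z(M)$ members of each cluster, and suppose that $|[M]\setminus W|\le z(M)$. If the target is strictly separated with respect to $\hat d_t$ on $Q\cap W$, then the verdict of the witness is correct.*

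**Proof** By counting, every class of the witness meets $W$, and every target cluster meets $Q\cap W$. Both partitions therefore have exactly $\kappa$ classes on $Q\cap W$, and both are strictly separated there. In a strictly separated partition, two points are together exactly when their distance is below the spacing. Hence one of the two partitions refines the other. Having equally many classes, they coincide. ■

**Proof of Theorem 18** Work on the event (2), and fix live $i,j$. By Lemma 10, it suffices to show that their verdict is almost surely eventually correct.

(a) Choose $M^*\ge\max\{m',i,j\}$ with $\theta_{M^*}<\delta$. By (2) and (3), the target on $L\cap[M^*]$ is eventually a witness with spacing above $\theta_{M^*}$. Thus, for large $t$, the selected witness has $M\le M^*$.

If $M\ge m'$, apply Lemma 19 with $W=L\cap[M]$.

If $M<m'$, then $\Delta\le b_{m'}<\theta_M$. For large $t$, all empirical within-cluster distances on $L\cap[M]$ are below $\theta_M$, so the witness splits no target cluster. Each of its $\kappa$ classes has more than $z(M)$ elements and so contains a live row. As there are only $\kappa$ clusters, each class meets exactly one, and the verdict is correct.

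(b) Let $\varepsilon=(\delta-\Delta)/5$. For live $l$, let $T_l$ be the least $n$ such that $\hat d(X^l_{1..k},\rho_l)\le\varepsilon$ for all $k\ge n$. These variables are independent and almost surely finite.

Choose $\eta>0$ such that the stalled rows have upper density below $\beta-\eta$ and all clusters have lower density above $\beta+\eta$. By (4) and the strong law for bounded independent variables, there is $n_0$ such that $E=\{l\in L:T_l>n_0\}$ almost surely has upper density below $\eta$. Hence there is a random $M_0\ge\max\{i,j\}$ such that, for all $M\ge M_0$, the set
$$W_M=\{i,j\}\cup\big((L\cap[M])\setminus E\big)$$
satisfies the counting hypotheses of Lemma 19.

Consider a witness with $M\ge M_0$ and $n\ge\max\{n_0,T_i,T_j\}$. Every sample in $Q\cap W_M$ is within $\varepsilon$ of its distribution. By (1) and $\Delta+2\varepsilon<\delta-2\varepsilon$, the target is strictly separated on this set with respect to $\hat d_t$. The verdict is correct by Lemma 19.

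Finally, given $r$, fix $M\ge\max\{r,M_0\}$ and then $n\ge r$ as in (3). The target on $L\cap[M]$ is a witness with these parameters for all large $t$. So $\min\{M,n\}$ tends to infinity for the selected witness, whose verdict is therefore eventually correct. ■

**Remark 20** The size requirement in (a) is sharp: for $\kappa=2$ and a constant integer $z\ge1$, clusters of exactly $z$ rows cannot be allowed. To see this, take independent rows. Give the first $z$ an ergodic distribution $\sigma\in\mathcal P$ and a common length $f(t)$, where $f\in\Phi$. Give each row $i>z$ the distribution $\rho\in\mathcal P\setminus\{\sigma\}$ and the length $\max\{t-i,0\}$.

If $f$ is bounded and $\rho$ is an equal mixture of two distinct ergodic distributions, a consistent algorithm separates rows $z+1$ and $z+2$ with limiting probability $1/2$. Such pairs $(f,\rho)$ are dense. By Lemmas 13 and 3, the upper limit of this probability is at least $1/2$ for some unbounded $f$ and ergodic $\rho$. There the two rows belong together.

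## 5. Computational considerations

Write $N=N(t)$. All the algorithms use the data only through the lengths and $O(N^2)$ values of $\hat d_t$, whose evaluation is discussed by Khaleghi et al. (2016).

Single linkage finds a partition of maximal spacing in $O(N^2)$ operations, so Algorithm 1 takes $O(N^3)$ operations, given the thresholds. Without stalled rows, one call on $[N]$ per time-step suffices, by Theorem 9. Algorithm 3 makes $O(N^2)$ such calls and $O(N^3)$ calls to the monitor. An abstract monitor need not be computable, but those of Remark 8 require only an evaluation of $g$ and a comparison.

There are $O(N^2)$ distinct boxes. Each has at most one strictly separated partition into $\kappa$ classes, and single linkage finds it. Given $z$ and the thresholds, Algorithm 2 and Rules A and B therefore take time polynomial in $N$ and $t$.

## 6. Discussion

Knowing $\kappa$ helps because $\kappa$ well-separated live rows eventually certify that every cluster has been seen. A vanishing tolerance ensures that their separation does not come from within a cluster. A monitor ensures that they are live. Theorem 12 shows that both are needed when clusters may be small.

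**Dependence and large clusters.** Theorem 18(b) uses independence only to bound the density of slowly converging rows. We have not determined which forms of dependence can replace it.

**Outliers that keep growing.** Lemma 10 relies on the good rows of each batch eventually forming a box. This fails if unrepresentative rows can also grow forever. We leave open the exact conditions for consistency in that case.

## References

M. Ackerman and S. Dasgupta. Incremental clustering: The case for extra clusters. In *NIPS*, 2014.

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22(1):106–117, 1994.

A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

A. Khaleghi and D. Ryabko. Clustering piecewise stationary processes. arXiv:1906.10921, 2019.

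A. Khaleghi, D. Ryabko, J. Mary, and P. Preux. Online clustering of processes. In *AISTATS*, pages 601–609, 2012.

A. Khaleghi, D. Ryabko, J. Mary, and P. Preux. Consistent algorithms for clustering time series. *Journal of Machine Learning Research*, 17(3):1–32, 2016. Numbering and open problems are cited from the manuscript version.

K. R. Parthasarathy. On the category of ergodic measures. *Illinois Journal of Mathematics*, 5:648–656, 1961.

Q. Peng, N. Rao, and R. Zhao. Covariance-based dissimilarity measures applied to clustering wide-sense stationary ergodic processes. arXiv:1801.09049, 2018.

D. Ryabko. Clustering processes. In *ICML*, pages 919–926, 2010a.

D. Ryabko. Discrimination between B-processes is impossible. *Journal of Theoretical Probability*, 23(2):565–575, 2010b.

D. Ryabko. *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, 2019.

D. Ryabko and J. Mary. Reducing statistical time-series problems to binary classification. In *NIPS*, pages 2069–2077, 2012.

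D. Ryabko and B. Ryabko. Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory*, 56(3):1430–1435, 2010.

B. Singh, A. R. Rajagopalan, and S. Bhashyam. Exponentially consistent nonparametric linkage-based clustering of data sequences. arXiv:2411.13922, 2024.
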